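# A short convergence proof for iterative mixed soft-hard thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the mixed soft-hard thresholding algorithm of Filipović and Jukić, which minimizes a least-squares error with an $\ell_1$ penalty on one block of variables and an $\ell_0$ constraint on the other. We give a short, self-contained proof of their theorem: if the step size is smaller than the reciprocal of the Lipschitz constant of the least-squares gradient, the iterates converge to a fixed point of the set-valued iteration, and this point is a local minimum. The dictionary, the starting point and the resolution of ties are arbitrary. The proof rests on one inequality along feasible line segments, which gives both convergence and local minimality. It needs no case distinction on supports and no earlier convergence theorem. A separate short argument covers the case where the $\ell_1$ weight is zero.

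## 1 Introduction

An image patch $\mathbf u\in\mathbb R^m$ corrupted by Gaussian and impulse noise can be modelled as $\mathbf D\mathbf x+\mathbf f$ plus a small error. Here $\mathbf D\in\mathbb R^{m\times n}$ is a dictionary, $\mathbf x$ is a sparse coefficient vector, and $\mathbf f$ contains the impulses. Filipović and Jukić [13] estimate $(\mathbf x,\mathbf f)$ by repeating a gradient step, followed by soft thresholding of $\mathbf x$ and hard thresholding of $\mathbf f$. Their main theorem [13, Proposition 1] says that the iterates converge to a fixed point which is a local minimum. The difficulty is to show that the whole sequence converges. Hard thresholding is discontinuous, the support of $\mathbf f$ can change, and fixed points need not be isolated.

We first recall the available arguments.

In [13], the proof has four preparatory lemmas. They characterize the fixed points, bound the growth of a surrogate function, show that fixed points are local minima, and show that the steps tend to zero. The proof then splits into two cases. If the support of $\mathbf f$ changes infinitely often, it adapts the analysis of iterative hard thresholding in [6]. Otherwise, it adapts the convergence proof for iterative soft thresholding in [11]. A reduction to soft thresholding on a fixed support also appears in the recent analysis [12] of a related algorithm.

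In [5], convergence of iterative hard thresholding for least squares is proved under a regularity condition on the matrix, which leaves only finitely many possible limits. No such condition is assumed here.

In [3, Theorem 5.1], bounded forward-backward sequences are shown to converge to a critical point if the objective has the Kurdyka–Łojasiewicz property. This applies to our semi-algebraic problem, and it also gives finite length of the trajectory. The result is quick to quote, but applying it relies on the Łojasiewicz inequality for nonsmooth functions.

In [4, 16, 10], iterations that switch among finitely many nonexpansive or paracontracting maps are shown to converge locally, near a fixed point where the iteration is single-valued. It is also shown in [10] that, for a minimum of finitely many convex functions, fixed points of the proximal map are local minima.

The arguments closest to ours are those of Alcantara and Lee, [1, Theorem 2.1] and [2, Theorem 4.4]. They obtain convergence of the whole sequence by showing that a cluster point traps the iterates. They assume that the iteration is single-valued at that point, which can fail for the present algorithm (Example 1).

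In this paper we also trap the iterates near a cluster point, but we do not decompose the iteration into separate maps. The surrogate function of [11] turns the algorithm into a proximal point method in a suitable norm. In that norm, one step can at most double the distance to a cluster point. An iterate close to the cluster point is joined to it by a feasible segment, and convexity along this segment shows that the distance has not grown at all.

The tools are known. Lemma 2 is Moreau's inequality for proximal points [15], with its usual proof (see [8, Lemme 2.1]), restricted to a segment. In the convex case, the fact that a proximal step does not move away from points of lower objective value is central to [9, 7]. Proximal steps on sets that are star-shaped about a global minimizer are studied in [14]. Our contribution is the combination of these tools with the doubling bound, which makes it unnecessary to examine changes of support or ties.

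### 1.1 Notation and organization of the paper

We write $\mathbf z=(\mathbf x,\mathbf f)\in\mathbb R^{n+m}$ and $\tilde{\mathbf D}=[\mathbf D\ \ \mathbf I]$, so that $\tilde{\mathbf D}\mathbf z=\mathbf D\mathbf x+\mathbf f$. The number of nonzero entries of $\mathbf f$ is $\|\mathbf f\|_0$, and $[\mathbf a,\mathbf b]$ is the line segment from $\mathbf a$ to $\mathbf b$.

Section 2 contains the algorithm and the proof. Section 3 gives two examples that clarify the statement, and Section 4 concludes.

## 2 Main

### 2.1 Image restoration algorithm

Let $\lambda_1\ge0$ and $\lambda_2\in\{0,\dots,m\}$. The problem is to minimize

$$E(\mathbf z)=\tfrac12\|\mathbf u-\mathbf D\mathbf x-\mathbf f\|_2^2+\lambda_1\|\mathbf x\|_1\quad\text{over}\quad \mathcal C=\{(\mathbf x,\mathbf f):\|\mathbf f\|_0\le\lambda_2\}.\tag{1}$$

The function $E$ is convex and continuous, and $\mathcal C$ is closed.

The model in [13] also has a mask $\mathbf\Omega$ that discards some pixels. The corresponding entries of $\mathbf f$ affect neither the objective nor the constraint, and the masked update leaves them unchanged. Deleting those rows gives (1) and does not increase $\|\mathbf D\|_2$, so the masked problem is included.

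With $\mathbf r^{(k)}=\mathbf u-\mathbf D\mathbf x^{(k)}-\mathbf f^{(k)}$, the algorithm [13, (10)–(11)] is

$$\mathbf x^{(k+1)}=\mathcal S_{\lambda_1/L}\big(\mathbf x^{(k)}+\tfrac1L\mathbf D^T\mathbf r^{(k)}\big),\qquad \mathbf f^{(k+1)}\in\mathcal H_{\lambda_2}\big(\mathbf f^{(k)}+\tfrac1L\mathbf r^{(k)}\big).\tag{2}$$

The operator $\mathcal S_\tau$ replaces each entry $t$ by $\operatorname{sgn}(t)\max(|t|-\tau,0)$. The operator $\mathcal H_{\lambda_2}$ keeps $\lambda_2$ entries of largest magnitude and sets the others to zero, with every resolution of ties allowed. We abbreviate (2) as $\mathbf z^{(k+1)}\in T(\mathbf z^{(k)})$, and call $\mathbf z$ a *fixed point* if $\mathbf z\in T(\mathbf z)$.

As in [13], $L$ exceeds the Lipschitz constant of the gradient of the quadratic term. That is, we assume throughout that

$$L>\|\tilde{\mathbf D}\|_2^2=1+\|\mathbf D\|_2^2.\tag{3}$$

This is the positive definiteness of $\mathbf I-\frac1L\tilde{\mathbf D}^T\tilde{\mathbf D}$ used in [13, Lemma 4]. Under the normalization $\|\mathbf D\|_2<1$ of [13], which we do not need, $L=2$ is admissible.

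By (3),

$$\langle\mathbf a,\mathbf b\rangle_L=\tfrac12\,\mathbf a^T\big(L\mathbf I-\tilde{\mathbf D}^T\tilde{\mathbf D}\big)\mathbf b$$

is an inner product. Denote its norm by $\|\cdot\|_L$. Expanding the squares, as in [11, 13], gives

$$E(\mathbf z)+\|\mathbf z-\mathbf v\|_L^2=\tfrac L2\big\|\mathbf z-\mathbf v-\tfrac1L\tilde{\mathbf D}^T(\mathbf u-\tilde{\mathbf D}\mathbf v)\big\|_2^2+\lambda_1\|\mathbf x\|_1+\text{const},$$

where the constant does not depend on $\mathbf z$. The right-hand side separates in $\mathbf x$ and $\mathbf f$. Its minimizers over $\mathcal C$ are exactly the points given by soft thresholding in $\mathbf x$ and hard thresholding in $\mathbf f$. Hence

$$T(\mathbf v)=\operatorname*{argmin}_{\mathbf z\in\mathcal C}\big\{E(\mathbf z)+\|\mathbf z-\mathbf v\|_L^2\big\}.\tag{4}$$

From here on we use only (4).

### 2.2 Convergence of the iterative algorithm

The first lemma provides feasible segments, and the second gives an inequality along them.

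**Lemma 1.** *For each $\mathbf a\in\mathcal C$ there is $\delta(\mathbf a)>0$ such that $[\mathbf a,\mathbf b]\subseteq\mathcal C$ whenever $\mathbf b\in\mathcal C$ and $\|\mathbf b-\mathbf a\|_L<\delta(\mathbf a)$.*

*Proof.* If $\mathbf b$ is close enough to $\mathbf a$, every entry that is nonzero in $\mathbf a$ is nonzero in $\mathbf b$. The support of each point of $[\mathbf a,\mathbf b]$ is then contained in that of $\mathbf b$. □

**Lemma 2.** *If $\mathbf p\in T(\mathbf v)$ and $[\mathbf p,\mathbf z]\subseteq\mathcal C$, then*

$$E(\mathbf p)-E(\mathbf z)\le2\langle\mathbf p-\mathbf v,\mathbf z-\mathbf p\rangle_L\le\|\mathbf z-\mathbf v\|_L^2-\|\mathbf z-\mathbf p\|_L^2.\tag{5}$$

*Proof.* For $0<t\le1$, compare $\mathbf p$ with the feasible point $\mathbf p+t(\mathbf z-\mathbf p)$ in (4). Since $E$ is convex,

$$0\le t\big(E(\mathbf z)-E(\mathbf p)\big)+2t\langle\mathbf p-\mathbf v,\mathbf z-\mathbf p\rangle_L+t^2\|\mathbf z-\mathbf p\|_L^2.$$

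Dividing by $t$ and letting $t\to0$ gives the first inequality. The two sides of the second differ by $\|\mathbf p-\mathbf v\|_L^2$. □

We can now prove the theorem of [13].

**Proposition 1.** *Assume (3) and $\lambda_1>0$. For every starting point and every resolution of ties, the sequence (2) converges to a fixed point. Every fixed point is a local minimum of (1).*

*Proof.* By (4),

$$E(\mathbf z^{(k+1)})+\|\mathbf z^{(k+1)}-\mathbf z^{(k)}\|_L^2\le E(\mathbf z)+\|\mathbf z-\mathbf z^{(k)}\|_L^2\qquad\text{for all }\mathbf z\in\mathcal C.\tag{6}$$

For $k\ge1$ we may take $\mathbf z=\mathbf z^{(k)}$, so $E(\mathbf z^{(k)})$ is nonincreasing from $k=1$ on. As $\lambda_1>0$, this bounds $\mathbf x^{(k)}$ and $\mathbf r^{(k)}$, and hence $\mathbf f^{(k)}$. The sequence therefore has a cluster point $\mathbf z^*\in\mathcal C$, and $E(\mathbf z^*)\le E(\mathbf z^{(k+1)})$ for all $k$.

*The cluster point is fixed.* The left-hand side of (6) is at least $E(\mathbf z^*)$. Along a subsequence tending to $\mathbf z^*$, we get $E(\mathbf z^*)\le E(\mathbf z)+\|\mathbf z-\mathbf z^*\|_L^2$ for all $\mathbf z\in\mathcal C$. By (4), $\mathbf z^*\in T(\mathbf z^*)$.

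*The sequence converges.* Let $d_k=\|\mathbf z^{(k)}-\mathbf z^*\|_L$. Taking $\mathbf z=\mathbf z^*$ in (6) gives $\|\mathbf z^{(k+1)}-\mathbf z^{(k)}\|_L\le d_k$, so $d_{k+1}\le2d_k$. If $d_k<\delta(\mathbf z^*)/2$, then $[\mathbf z^{(k+1)},\mathbf z^*]\subseteq\mathcal C$ by Lemma 1, and Lemma 2 gives

$$0\le E(\mathbf z^{(k+1)})-E(\mathbf z^*)\le d_k^2-d_{k+1}^2.$$

Thus, once $d_k$ is below $\delta(\mathbf z^*)/2$, it never increases again. A subsequence of $d_k$ tends to zero, so $d_k\to0$.

*Fixed points are local minima.* Let $\mathbf p\in T(\mathbf p)$. Lemma 1, and Lemma 2 with $\mathbf v=\mathbf p$, give $E(\mathbf p)\le E(\mathbf z)$ for all $\mathbf z\in\mathcal C$ with $\|\mathbf z-\mathbf p\|_L<\delta(\mathbf p)$. □

### 2.3 The case without the $\ell_1$ penalty

The proof in [13] also takes $\lambda_1>0$, since it chooses $0<\epsilon<\lambda_1/L$. For completeness we treat $\lambda_1=0$, where the sublevel sets of $E$ in $\mathcal C$ can be unbounded. The argument is of the familiar error-bound type, and Proposition 1 does not depend on it.

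**Proposition 2.** *Under (3), the conclusions of Proposition 1 also hold for $\lambda_1=0$.*

*Proof.* Positivity of $\lambda_1$ was used only to bound the iterates. It therefore suffices to show that the step lengths $s_k=\|\mathbf z^{(k+1)}-\mathbf z^{(k)}\|_L$ are summable. Let $E_\infty=\lim_kE(\mathbf z^{(k)})$ and $e_k=E(\mathbf z^{(k)})-E_\infty$. For $k\ge1$, (6) gives $s_k^2\le e_k-e_{k+1}\le e_k$.

Consider the subspace

$$V_k=\{(\mathbf x,\mathbf f):\operatorname{supp}\mathbf f\subseteq\operatorname{supp}\mathbf f^{(k+1)}\}\subseteq\mathcal C.$$

The minimizers of the least-squares function $E$ on $V_k$ form a translate of $N_k=V_k\cap\ker\tilde{\mathbf D}$. Choose the minimizer $\mathbf y_k$ for which $\mathbf h_k=\mathbf z^{(k+1)}-\mathbf y_k$ is orthogonal to $N_k$. The matrix $\tilde{\mathbf D}$ is injective on $V_k\cap N_k^\perp$, and only finitely many subspaces $V_k$ occur. Hence, for some $c>0$ independent of $k$,

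$$c\|\mathbf h_k\|_L^2\le\tfrac12\|\tilde{\mathbf D}\mathbf h_k\|_2^2=E(\mathbf z^{(k+1)})-E(\mathbf y_k)\le2s_k\|\mathbf h_k\|_L.$$

The equality follows from the normal equations, and the last inequality from Lemma 2 and the Cauchy–Schwarz inequality. So $\|\mathbf h_k\|_L\le2s_k/c$, and

$$0\le E(\mathbf z^{(k+1)})-E(\mathbf y_k)\le\tfrac4c\,(e_k-e_{k+1}).\tag{7}$$

In particular, $E(\mathbf y_k)\to E_\infty$. Since $E(\mathbf y_k)$ takes finitely many values, it equals $E_\infty$ for all large $k$. For these $k$, (7) becomes $e_{k+1}\le\frac4{4+c}e_k$. Thus $s_k\le\sqrt{e_k}$ is summable. □

## 3 Examples

In both examples, $m=2$, $\mathbf D=\mathbf 0$, $\lambda_1=\lambda_2=1$, $L=2$ and $\mathbf x^{(0)}=\mathbf 0$. Then $\mathbf x^{(k)}=\mathbf 0$ for all $k$, and $\mathbf f^{(k+1)}\in\mathcal H_1\big((\mathbf f^{(k)}+\mathbf u)/2\big)$.

**Example 1 (a tie at the limit).** Let $\mathbf u=(1,2)$ and $\mathbf f^{(0)}=(2,0)$. Then $\mathbf f^{(k)}=(1+2^{-k},0)$, and no tie occurs at any step. At the limit $\mathbf f=(1,0)$, however, the update is $\mathcal H_1((1,1))=\{(1,0),(0,1)\}$. So the single-valuedness hypothesis of [1, 2] can fail. A rule that prefers the second entry in a tie produces the same sequence but moves its limit. Fixed points must therefore be understood as $\mathbf z\in T(\mathbf z)$.

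**Example 2 (a local minimum that is not fixed).** Let $\mathbf u=(1,3)$. The point $\mathbf x=\mathbf 0$, $\mathbf f=(1,0)$ is a local minimum, because every nearby feasible $\mathbf f$ has second entry zero. The algorithm sends this $\mathbf f$ to $(0,3/2)$. Thus the word "equivalently" in [13, Proposition 1] cannot mean that the fixed points and the local minima form the same set. The limit has both properties, as asserted there, and every fixed point is a local minimum, as in [13, Lemma 3].

## 4 Conclusions

Under the step-size condition (3), convergence of mixed soft-hard thresholding to a local minimum follows from the minimization property (4) and convexity along feasible segments. The proof of Proposition 1 does without the characterization of fixed points, the summation of squared steps, the two support cases and the outside convergence proofs used in [13]. It also needs neither the Kurdyka–Łojasiewicz inequality of [3] nor the decomposition into separate maps and the single-valuedness assumption of [1, 2, 10]. The value $L=1$ used in the experiments of [13] does not satisfy (3), and is covered by neither their proof nor ours.

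## References

[1] J. H. Alcantara and C.-p. Lee. Accelerated projected gradient algorithms for sparsity constrained optimization problems. In *Advances in Neural Information Processing Systems*, 2022. arXiv:2211.02271.

[2] J. H. Alcantara and C.-p. Lee. Global convergence and acceleration of projection methods for feasibility problems involving union convex sets. arXiv:2202.10052, version of July 2023.

[3] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods. *Mathematical Programming*, 137:91–129, 2013.

[4] H. H. Bauschke and D. Noll. On the local convergence of the Douglas–Rachford algorithm. *Archiv der Mathematik*, 102:589–600, 2014.

[5] A. Beck and Y. C. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM Journal on Optimization*, 23(3):1480–1509, 2013.

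[6] T. Blumensath and M. E. Davies. Iterative thresholding for sparse approximations. *Journal of Fourier Analysis and Applications*, 14(5–6):629–654, 2008.

[7] A. Böhm and A. Daniilidis. Ubiquitous algorithms in convex optimization generate self-contracted sequences. arXiv:2003.04201, 2020.

[8] P. L. Combettes. La méthode du gradient proximé. arXiv:2503.14479, 2025.

[9] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *Journal of Geometric Analysis*, 25:1211–1239, 2015.

[10] M. N. Dao and M. K. Tam. Union averaged operators with applications to proximal algorithms for min-convex functions. arXiv:1807.05810, 2018.

[11] I. Daubechies, M. Defrise, and C. De Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Communications on Pure and Applied Mathematics*, 57(11):1413–1457, 2004.

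[12] A. Deng and R. Mazumder. ParaDeAl: Parallel descent algorithms for sparse statistics. arXiv:2611.03529, 2026.

[13] M. Filipović and A. Jukić. Restoration of images corrupted by impulse and mixed Gaussian-impulse noise by iterative mixed soft-hard thresholding. Manuscript, June 17, 2014.

[14] P. Q. Khanh and F. Lara. Star quasiconvexity: a unified approach for linear convergence of first-order methods beyond convexity. arXiv:2510.24981, 2025.

[15] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

[16] M. K. Tam. Algorithms based on unions of nonexpansive maps. arXiv:1710.08227, 2017.
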